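# A Short Proof of Strong Convergence of an Inertial Hybrid Algorithm for a Monotone Generalized Mixed Variational-like Inequality Problem and a Bregman Relatively Nonexpansive Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Aldosary, Cholamjiak, Ali, and Farid. Their algorithm seeks a solution of a generalized mixed variational-like inequality that is also a fixed point of a Bregman relatively nonexpansive mapping $T$ in a reflexive Banach space. As in their paper, a common solution is assumed to exist, the data satisfy convexity, symmetry, and continuity conditions, and the Bregman function is coercive, Legendre, and bounded, uniformly Fréchet differentiable, and totally convex on bounded sets. We make explicit two conditions that their proof uses but their statement omits: the relaxation term satisfies $\alpha(u,v)+\alpha(v,u)\ge0$, and the inertial points lie in the domain of $T$. Without the first, the statement is false. The second can be removed by inserting one projection. The proof rests on the three-point identity, one Minty-type lemma, and separation in $\mathbb R^m$. It also weakens the parameter conditions.

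## 1. Introduction

In what follows, $X$ is a real reflexive Banach space with dual $X^*$, and $C\subseteq X$ is nonempty, closed, and convex. Given $G:C\times C\times C\to\mathbb R$ and $b:C\times C\to\mathbb R$, the generalized mixed variational-like inequality problem (GMVLIP) asks for $u\in C$ with

$$G(v,u;u)+b(u,v)-b(u,u)\ge0,\qquad\forall v\in C. \tag{1}$$

We write $\mathrm{Sol}$ for its solution set; see [1, 2]. The case $b\equiv0$ is due to Preda et al. [3]. If also $G(v,u;w)=\langle Aw,\eta(v,u)\rangle$, one obtains the variational-like inequality of Parida et al. [4]. The further choice $\eta(v,u)=v-u$ gives the variational inequality of Hartman and Stampacchia [5]. Problem (1) is itself an equilibrium problem in the sense of Blum and Oettli [6].

In 1968, Haugazeau [7] obtained strong convergence by projecting the initial point onto intersections of two half-spaces. In 2003, Nakajo and Takahashi [8] studied the following scheme of this kind for a nonexpansive mapping $T$ in Hilbert space:

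$$\left.\begin{aligned}
&y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
&C_n=\{z\in C:\|z-y_n\|\le\|z-x_n\|\},\\
&Q_n=\{z\in C:\langle x_0-x_n,z-x_n\rangle\le0\},\\
&x_{n+1}=\operatorname{proj}_{C_n\cap Q_n}x_0.
\end{aligned}\right\} \tag{2}$$

Matsushita and Takahashi [9] extended it to relatively nonexpansive mappings in Banach spaces, and Takahashi and Zembayashi [10] added an equilibrium problem.

For Bregman distances [11], Bauschke and Combettes [12] proved an abstract convergence principle for Haugazeau's method; see also [13, Proposition 2.5]. Reich and Sabach [14] treated Bregman resolvents of equilibrium problems. Inertial steps were studied by Maingé [15] and combined with (2) by Dong et al. [16]. Uba [17] gives a recent Bregman shrinking projection method, with additional assumptions on the conjugate function.

In 2021, Aldosary et al. [1, Theorem 2] stated the strong convergence of an inertial Bregman version of (2), Iterative Algorithm 1 below, to a common solution of (1) and a fixed-point problem. Their statement needs two provisos.

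- The relaxation term $\alpha$ of $G$ must satisfy
$$\alpha(u,v)+\alpha(v,u)\ge0,\qquad\forall u,v\in C. \tag{3}$$
This is invoked in [1] just before equations (79) and (88), but it is not listed as a hypothesis. **With only the printed hypotheses, the theorem is false** (Example 1).
- The algorithm evaluates $T:C\to C$ at an inertial point that may lie outside $C$ (Example 2). The theorem therefore presupposes that these evaluations make sense.

We prove the theorem with these two provisos and no others, including the existence of the iterates.

The closest earlier argument known to us, apart from [1], is obtained by combining the principle of [12], the resolvent theory of [6, 14], and the estimates of [10]. Like the proof in [1], it uses a KKM-based existence theorem, closedness and convexity of the solution sets, a convexity inequality in the dual space, and a passage from closeness of gradients back to closeness of points. Three observations make all of these unnecessary.

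1. Averaging the three-point identity compares the resolvent output directly with the value of $T$. The single inequality (14) then gives both feasibility of the iteration and asymptotic regularity. The two intermediate sequences of the algorithm are never estimated.
2. One weak cluster point in the common solution set forces the whole sequence to converge in norm. The same line of argument shows that the projection onto that set exists and is unique.
3. One Minty-type lemma both identifies this cluster point and, after a separation in $\mathbb R^m$, produces the resolvent.

The underlying devices are classical, and our contribution is their arrangement. The monotone quantity $D(x_n,x_0)$ and the half-space induction come from [7, 8, 12]. The segment argument is Minty's [18]. Quadratic forms on a simplex are familiar from monotone extension theory [19], and it is known that monotone problems do not require Brouwer's theorem [20]. A lower-limit condition on the coefficients, similar to ours, appears for the shrinking projection method in [21].

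## 2. Preliminaries

For a convex, Gateaux differentiable $g:X\to\mathbb R$, the Bregman distance is

$$D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge0. \tag{4}$$

Expanding (4) gives the three-point identity

$$\langle\nabla g(y)-\nabla g(w),x-y\rangle=D(x,w)-D(x,y)-D(y,w). \tag{5}$$

The choice $x=w$ shows that $\nabla g$ is monotone.

**Assumption 1.** The function $g:X\to\mathbb R$ is Legendre and coercive, the latter meaning $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is bounded, uniformly Fréchet differentiable, and totally convex on bounded sets.

This is the hypothesis of [1], where boundedness on bounded sets excludes the value $+\infty$. It is in force from now on. The last two properties mean that, for all $r,s>0$,

$$\begin{aligned}
\sigma_r(s)&:=\sup\{D(y+d,y):\|y\|\le r,\ \|d\|\le s\}=o(s)\quad(s\downarrow0),\\
\nu_r(s)&:=\inf\{D(y+d,y):\|y\|\le r,\ \|d\|=s\}>0.
\end{aligned} \tag{6}$$

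In particular, $g$ is continuous and $D(x,y)>0$ for $x\ne y$. For a coercive Legendre function on $X$ as above, $\nabla g:X\to X^*$ is a bijection with inverse $\nabla g^*$, where $g^*$ is the Fenchel conjugate [22]. We need this only to read the algorithm.

We also use the following textbook facts. Closed convex sets are weakly closed, so convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. Bounded closed convex subsets of $X$ are weakly compact, and bounded sequences have weakly convergent subsequences.

**Definition 1.** For $K\subseteq X$ and $y\in X$, the Bregman projection $\operatorname{proj}^g_Ky$ is the minimizer of $D(\cdot,y)$ on $K$, provided there is exactly one.

Let $K$ be nonempty, closed, and convex. The function $D(\cdot,y)$ is convex and continuous with bounded sublevel sets, so it has a minimizer $x\in K$. By (5), the optimality condition $\langle\nabla g(x)-\nabla g(y),z-x\rangle\ge0$ reads

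$$D(z,x)\le D(z,y)-D(x,y),\qquad\forall z\in K. \tag{7}$$

This also shows that the minimizer is unique.

**Definition 2.** Let $E\subseteq X$. A mapping $T:E\to X$ with nonempty fixed-point set $F(T)$ is Bregman relatively nonexpansive if:

(i) $D(p,Tu)\le D(p,u)$ for all $p\in F(T)$ and $u\in E$;

(ii) whenever $a_k\in E$, $a_k\rightharpoonup q\in E$, and $\|a_k-Ta_k\|\to0$, we have $q\in F(T)$.

For $E=C$, this is the definition used in [1]. The next lemma collects known facts [23, 24], which we derive from (5).

**Lemma 1.** *Let $\{a_n\},\{c_n\}\subseteq X$, with at least one of the two sequences bounded. Then $D(a_n,c_n)\to0$ if and only if $\|a_n-c_n\|\to0$. In that case $\|\nabla g(a_n)-\nabla g(c_n)\|\to0$.*

*Proof.* Let $r$ bound one of the sequences. If $\|a_n-c_n\|\to0$, then both are bounded, and $D(a_n,c_n)\to0$ by (6).

Conversely, suppose $\|a_n-c_n\|\ge s>0$ for some $n$. Take the point $m$ of the segment $[a_n,c_n]$ at distance $s$ from the endpoint belonging to the sequence bounded by $r$. Monotonicity gives $\langle\nabla g(m)-\nabla g(c_n),a_n-m\rangle\ge0$. By (5),

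$$D(a_n,c_n)\ge D(a_n,m)+D(m,c_n)\ge\nu_{r+s}(s)>0.$$

Hence $D(a_n,c_n)\to0$ implies $\|a_n-c_n\|\to0$.

In that case, enlarge $r$ to bound both sequences. For $\|d\|\le s$, (5) gives

$$\langle\nabla g(c_n)-\nabla g(a_n),d\rangle\le D(a_n+d,a_n)+D(a_n,c_n)\le\sigma_r(s)+D(a_n,c_n).$$

Thus $\limsup_n\|\nabla g(c_n)-\nabla g(a_n)\|\le\sigma_r(s)/s$. Let $s\downarrow0$. □

**Assumption 2.** For all $u,v,w\in C$:

(i) $G(v,u;\cdot)$ is hemicontinuous, that is, continuous along segments;

(ii) $G(\cdot,u;w)$ is convex and lower semicontinuous;

(iii) $G(u,v;w)+G(v,u;w)=0$;

(iv) $G(v,u;v)-G(v,u;u)\ge\alpha(u,v)$, where $\alpha:C\times C\to\mathbb R$ satisfies (3);

(v) $b$ is continuous and convex in its second argument, and $b(u,u)-b(u,v)-b(v,u)+b(v,v)\ge0$.

Apart from (3), all of these are hypotheses of [1, Theorem 2]. That theorem also assumes that $G(v,\cdot;v)$ is continuous, that $\alpha(\cdot,v)$ is lower semicontinuous, and that $\alpha(u,u+t(v-u))/t\to0$ as $t\downarrow0$. We do not need these three conditions.

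## 3. Existence of Solutions and Resolvent Operator

Denote the left side of (1) by

$$f(u,v)=G(v,u;u)+b(u,v)-b(u,u). \tag{8}$$

**Lemma 2.** *Under Assumption 2, the following hold.*

*(i) Each $f(u,\cdot)$ is convex and lower semicontinuous, and $f(u,v)+f(v,u)\le0$ for all $u,v\in C$.*

*(ii) Let $\varphi:X\to\mathbb R$ be Gateaux differentiable and let $z\in C$. If $f(v,z)\le\varphi(v)-\varphi(z)$ for all $v\in C$, then $f(z,v)+\langle\nabla\varphi(z),v-z\rangle\ge0$ for all $v\in C$.*

*Proof.* (i) The first claim follows from Assumption 2(ii) and (v). By Assumption 2(iii)–(v),

$$f(u,v)+f(v,u)\le G(v,u;u)-G(v,u;v)\le-\alpha(u,v).$$

Exchange $u$ and $v$, add the two inequalities, and use (3).

(ii) Put $H(v,u;w)=G(v,u;w)+b(w,v)-b(w,u)$, so that $f(u,v)=H(v,u;u)$. The function $H$ is antisymmetric in $(v,u)$, convex in $v$, and hemicontinuous in $w$. Fix $v\in C$ and let $y=z+t(v-z)$ with $0<t\le1$. Since $H(z,z;y)=0$,

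$$\varphi(z)-\varphi(y)\le-f(y,z)=H(y,z;y)\le tH(v,z;y).$$

Divide by $t$ and let $t\downarrow0$ to get $-\langle\nabla\varphi(z),v-z\rangle\le f(z,v)$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mathrm{Sol}\ne\emptyset$. For every $w\in X$, there is exactly one $z\in C$ such that*

$$f(z,v)+\langle\nabla g(z)-\nabla g(w),v-z\rangle\ge0,\qquad\forall v\in C. \tag{9}$$

*Proof.* Put $\varphi=D(\cdot,w)$ and

$$\Phi(v,z)=f(v,z)+\varphi(z)-\varphi(v),\qquad M_v=\{z\in C:\Phi(v,z)\le0\}.$$

By Lemma 2(ii), every point of $\bigcap_{v\in C}M_v$ solves (9). Each $M_v$ is closed and convex. For $p\in\mathrm{Sol}$, we have $M_p\subseteq\{\varphi\le\varphi(p)\}$, so $M_p$ is weakly compact. It therefore suffices to show that any finitely many sets $M_{v_1},\dots,M_{v_m}$ meet.

Let $A=(\Phi(v_i,v_j))_{i,j}$, and let $\Delta$ be the set of probability vectors in $\mathbb R^m$. By Lemma 2(i), the entries of $A+A^{\mathsf T}$ are nonpositive. Hence $\tau^{\mathsf T}A\tau\le0$ for all $\tau\in\Delta$.

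Suppose the compact convex set $A\Delta$ misses the cone $(-\infty,0]^m$. Strict separation gives a nonzero $\tau\ge0$, which we normalize to lie in $\Delta$, such that $\tau^{\mathsf T}A\mu>0$ for all $\mu\in\Delta$. The choice $\mu=\tau$ is a contradiction.

So $A\mu\le0$ for some $\mu\in\Delta$. By convexity, $z=\sum_j\mu_jv_j$ satisfies $\Phi(v_i,z)\le(A\mu)_i\le0$ for every $i$. This proves existence.

If $z$ and $z'$ both solve (9), test each inequality at the other point and add. This gives

$$D(z,z')+D(z',z)=\langle\nabla g(z)-\nabla g(z'),z-z'\rangle\le f(z,z')+f(z',z)\le0,$$

so $z=z'$. □

The solution of (9) is the resolvent $\operatorname{res}^g_{G,b}w$ of [1].

## 4. Main Result

Let $C\subseteq E\subseteq X$ and $T:E\to X$. The setting of [1] is $E=C$ with $T(C)\subseteq C$.

**Iterative Algorithm 1** (see [1]). Choose $x_{-1},x_0\in C$, and for $n\ge0$ set

$$\left.\begin{aligned}
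&u_n=x_n+\theta_n(x_n-x_{n-1}),\\
&v_n=\nabla g^*\big(\alpha_n\nabla g(u_n)+(1-\alpha_n)\nabla g(Tu_n)\big),\\
&w_n=\nabla g^*\big(\beta_n\nabla g(Tu_n)+(1-\beta_n)\nabla g(v_n)\big),\\
&z_n=\operatorname{res}^g_{G,b}w_n,\\
&C_n=\{z\in C:D(z,z_n)\le D(z,u_n)\},\\
&Q_n=\{z\in C:\langle\nabla g(x_0)-\nabla g(x_n),z-x_n\rangle\le0\},\\
&x_{n+1}=\operatorname{proj}^g_{C_n\cap Q_n}x_0.
\end{aligned}\right\} \tag{10}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $T:E\to X$ be Bregman relatively nonexpansive, with $\Omega=\mathrm{Sol}\cap F(T)\ne\emptyset$. Let $\{\theta_n\}\subseteq\mathbb R$ be bounded, and let $\{\alpha_n\},\{\beta_n\}\subseteq[0,1]$ satisfy*

$$\liminf_{n\to\infty}\alpha_n(1-\beta_n)<1.$$

*Then (10) determines $z_n$ and $x_{n+1}$ uniquely as long as $u_n\in E$. If $u_n\in E$ for all $n$, which is automatic when $E=X$, then $\operatorname{proj}^g_\Omega x_0$ exists and $\{x_n\}$ converges strongly to it.*

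*Proof.* Write $h=D(\cdot,x_0)$ and $\lambda_n=\alpha_n(1-\beta_n)$. By (5),

$$Q_n=\{z\in C:D(z,x_n)\le h(z)-h(x_n)\}. \tag{11}$$

**Step 1.** *The iteration is well defined, and $\Omega\subseteq C_n\cap Q_n$.*

Suppose $x_n$ has been constructed, $u_n\in E$, and $\Omega\subseteq Q_n$. The last inclusion holds for $n=0$ because $Q_0=C$. Theorem 1 provides $z_n$. Put $\xi_n=\nabla g(z_n)-\nabla g(w_n)$. Substituting the formulas for $w_n$ and $v_n$ gives

$$\xi_n=\lambda_n\big[\nabla g(z_n)-\nabla g(u_n)\big]+(1-\lambda_n)\big[\nabla g(z_n)-\nabla g(Tu_n)\big]. \tag{12}$$

By Lemma 2(i) and (9),

$$f(v,z_n)\le-f(z_n,v)\le\langle\xi_n,v-z_n\rangle,\qquad\forall v\in C. \tag{13}$$

Take $v=p\in\Omega$, so that $f(p,z_n)\ge0$. Applying (5) to each bracket in (12) yields

$$\begin{aligned}
0\le{}&\lambda_n\big[D(p,u_n)-D(p,z_n)-D(z_n,u_n)\big]\\
&+(1-\lambda_n)\big[D(p,Tu_n)-D(p,z_n)-D(z_n,Tu_n)\big].
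\end{aligned}$$

Since $D(p,Tu_n)\le D(p,u_n)$ and $D(z_n,u_n)\ge0$, we obtain

$$(1-\lambda_n)D(z_n,Tu_n)\le D(p,u_n)-D(p,z_n). \tag{14}$$

In particular, $\Omega\subseteq C_n$. Both $C_n$ and $Q_n$ are cut out of $C$ by continuous affine inequalities. Thus $C_n\cap Q_n$ is nonempty, closed, and convex, and $x_{n+1}$ exists. By (7) and (11), $\Omega\subseteq C_n\cap Q_n\subseteq Q_{n+1}$, which completes the induction.

From now on, assume $u_n\in E$ for all $n$.

**Step 2.** *The sequence $\{x_n\}$ is bounded, $u_n-x_n\to0$, $z_n-u_n\to0$, and $(1-\lambda_n)D(z_n,Tu_n)\to0$.*

The set $Q_n$ contains $x_{n+1}$ and $\Omega$. By (11), $h(x_n)$ is nondecreasing and

$$\ell:=\lim_{n\to\infty}h(x_n)\le\inf_\Omega h<\infty. \tag{15}$$

Hence $\{x_n\}$ is bounded, and $D(x_{n+1},x_n)\le h(x_{n+1})-h(x_n)\to0$. Lemma 1 gives $x_{n+1}-x_n\to0$. As $\{\theta_n\}$ is bounded, $u_n-x_n\to0$ and $u_n-x_{n+1}\to0$.

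Since $x_{n+1}\in C_n$, Lemma 1 gives $D(x_{n+1},z_n)\le D(x_{n+1},u_n)\to0$, and then $z_n-x_{n+1}\to0$. So $z_n-u_n\to0$, and $\{u_n\}$ and $\{z_n\}$ are bounded. For fixed $p\in\Omega$, (5) shows that the right side of (14) equals

$$D(z_n,u_n)+\langle\nabla g(z_n)-\nabla g(u_n),p-z_n\rangle.$$

This tends to $0$ by Lemma 1.

**Step 3.** *Some weak cluster point $q$ of $\{x_n\}$ lies in $\Omega$.*

Choose a subsequence along which $\lambda_n$ stays below a constant less than $1$ and $x_n\rightharpoonup q\in C$. All limits in this step are taken along it. By Step 2, $u_n\rightharpoonup q$, $z_n\rightharpoonup q$, and $D(z_n,Tu_n)\to0$. Lemma 1 gives $z_n-Tu_n\to0$. Hence $u_n-Tu_n\to0$, and $q\in F(T)$.

By Lemma 1, both brackets in (12) tend to $0$, so $\|\xi_n\|\to0$. Weak lower semicontinuity of $f(v,\cdot)$ and (13) give $f(v,q)\le0$ for all $v\in C$. Lemma 2(ii) with $\varphi=0$ shows that $q\in\mathrm{Sol}$.

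**Step 4.** *The whole sequence converges strongly to $\operatorname{proj}^g_\Omega x_0$.*

Weak lower semicontinuity of $h$ gives $h(q)\le\ell$. By (15), $q$ minimizes $h$ on $\Omega$, and the minimum is $\ell$. Any minimizer $\bar x\in\Omega$ lies in every $Q_n$, so (11) gives

$$D(\bar x,x_n)\le\ell-h(x_n)\longrightarrow0.$$

By Lemma 1, $x_n\to\bar x$. Since limits are unique, so is the minimizer, and $x_n\to\operatorname{proj}^g_\Omega x_0$. □

## 5. Consequences

The first consequence is [1, Theorem 2] with its two provisos stated.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $T:C\to C$ be Bregman relatively nonexpansive with $\Omega\ne\emptyset$. Let $\{\theta_n\}\subseteq(0,1)$ and $\{\alpha_n\},\{\beta_n\}\subseteq[0,1]$, with $\alpha_n\to0$. If (10) is defined for all $n$, that is, if every $u_n\in C$, then $x_n\to\operatorname{proj}^g_\Omega x_0$ strongly.*

*Proof.* Apply Theorem 2 with $E=C$, noting that $\alpha_n(1-\beta_n)\to0$. □

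The choice $\alpha\equiv0$ satisfies (3) and gives the monotone case [1, Corollary 1]. The next result removes the proviso on $u_n$, and leaves the algorithm unchanged whenever that proviso holds.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $T:C\to C$ be Bregman relatively nonexpansive with $\Omega\ne\emptyset$. Choose the parameters as in Theorem 2, and replace $Tu_n$ by $T(\operatorname{proj}^g_Cu_n)$ in (10). Then, for all $x_{-1},x_0\in C$, the iteration is well defined and $x_n\to\operatorname{proj}^g_\Omega x_0$ strongly.*

*Proof.* Put $P=\operatorname{proj}^g_C$ and $S=TP:X\to C$. Then $F(S)=F(T)$. For $p\in F(T)$ and $u\in X$, (7) gives $D(p,Su)\le D(p,Pu)\le D(p,u)$.

Suppose $a_k\rightharpoonup q$ and $a_k-Sa_k\to0$. Since $Sa_k\in C$, Lemma 1 gives $D(Pa_k,a_k)\le D(Sa_k,a_k)\to0$, and then $Pa_k-a_k\to0$. Thus $Pa_k\rightharpoonup q\in C$ and $Pa_k-TPa_k\to0$, so $q\in F(T)$.

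Therefore $S$ is Bregman relatively nonexpansive on $X$, and Theorem 2 applies with $E=X$. □

## 6. Numerical Examples

Two exact computations show why the provisos are needed. In both, $X=\mathbb R$ and $g(x)=x^2/2$.

**Example 1** (condition (3) cannot be dropped). Let $C=\mathbb R$, let $T$ be the identity, and put

$$b\equiv0,\qquad G(v,u;w)=-\tfrac12w(v-u),\qquad\alpha(u,v)=-\tfrac12(v-u)^2.$$

The function $G$ is continuous, affine in $v$, and antisymmetric in $(v,u)$. The function $\alpha$ is continuous, and

$$G(v,u;v)-G(v,u;u)=\alpha(u,v),\qquad\frac{\alpha(u,u+t(v-u))}{t}=-\frac t2(v-u)^2\to0.$$

Moreover, $\Omega=\{0\}$. So every printed hypothesis of [1, Theorem 2] on the data holds, while (3) fails.

Inequality (9) becomes $(z/2-w)(v-z)\ge0$ for all $v\in\mathbb R$, whose only solution is $z=2w$. Thus $w_n=u_n$ and $z_n=2u_n$.

Start from $x_{-1}=x_0=1$, with any $\theta_n\in(0,1)$ and $\alpha_n,\beta_n\in[0,1]$. If $x_n\ge x_{n-1}\ge1$, then $u_n\ge x_n$ and

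$$C_n=[\tfrac32u_n,\infty)\subseteq[x_n,\infty)\subseteq Q_n.$$

Hence $x_{n+1}=\frac32u_n\ge\frac32x_n$. By induction, the algorithm is well defined and $x_n\ge(3/2)^n\to\infty$.

**Example 2** (the inertial point can leave $C$). Let $C=[0,1]$, $x_{-1}=0$, and $x_0=1$. For every $\theta_0\in(0,1)$, we have $u_0=1+\theta_0\notin C$. So $Tu_0$ is undefined for a mapping $T:C\to C$.

## 7. Conclusion

We have proved the convergence theorem of [1] under its printed hypotheses together with the two conditions its own proof uses: inequality (3) and membership of the inertial points in the domain of $T$. The first cannot be omitted, and one projection removes the second. The argument consists of two short lemmas, a separation argument for the resolvent, and four steps built on (11) and (14). It also allows any bounded inertial parameters and replaces $\alpha_n\to0$ by $\liminf_n\alpha_n(1-\beta_n)<1$.
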